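# Using Orthogonal Projections in the Analysis of RKHS Weightings

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Dubé, Marchand & LeBlanc (2026), an $\mathcal O(1/\sqrt m+1/\sqrt T)$ guarantee for empirical risk minimization with $m$ examples, $T$ random features, and a weight function in a reproducing kernel Hilbert space. We compare the minimizer with an orthogonal projection instead of a Monte Carlo average. The features can then be handled by Markov's inequality, and McDiarmid's inequality is the only result imported from learning theory. We keep the original assumptions and constants, and the same argument improves $1/\sqrt T$ to $1/T$. The published statement omits one term, the generalization gap of the zero predictor. This term vanishes for margin losses. For general losses, we show that the statement is false without it.

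## 1 Introduction

Random feature methods make kernel learning cheaper by searching a small, randomly generated space of predictors. Their analysis has two parts: this space should contain a good predictor, and the learned predictor should generalize.

Dubé et al. (2026) carry out this analysis for **RKHS weightings**, the predictors

$$\Lambda\alpha(x):=\mathbb E_{w\sim p}[\alpha(w)\phi(w,x)] \tag{1}$$

whose **weight function** $\alpha$ lies in a reproducing kernel Hilbert space (RKHS). Their main result, Theorem 6.8, says that little is lost by minimizing the empirical risk over the span of $T$ sampled features. Its proof builds a Monte Carlo approximation of the optimal weight function and then argues that this average concentrates. That step is the longest, and it is delicate because the features are only assumed to have a second moment.

Concentration of the average turns out to be unnecessary. What matters is the distance to the span, and a new feature can only decrease that distance. It is therefore enough for one block of the features to be good.

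Our contributions are these:

- We prove the approximation step with a variance computation and Markov's inequality, and obtain the rate $1/T$.
- We prove the generalization step with a single replacement inequality, which does the work of both the symmetrization lemma and the contraction lemma.
- We deduce Theorem 6.8 with its original constants, after a correction that we show to be necessary.

Section 2 fixes notation, Section 3 credits earlier ideas, and Section 4 describes the model. Section 5 states the results and compares the two proofs, and Section 6 discusses limitations. Appendix A contains the proof.

## 2 Basic notions

A **sample** $\mathcal S=\{(x_i,y_i)\}_{i=1}^m$ is drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, where $\mathcal Y\subseteq\mathbb R$. Given a **loss** $\ell:\mathbb R\times\mathcal Y\to[0,\infty)$, the **empirical risk** and **true risk** of a predictor $h$ are

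$$\mathcal L_{\mathcal S}(h):=\frac1m\sum_{i=1}^m\ell(h(x_i),y_i),\qquad \mathcal L_{\mathcal D}(h):=\mathbb E_{(x,y)\sim\mathcal D}[\ell(h(x),y)].$$

We denote the generalization gap of the zero predictor by

$$\Delta_{\mathcal S}:=\mathcal L_{\mathcal D}(0)-\mathcal L_{\mathcal S}(0).$$

Bounds containing $\Delta_{\mathcal S}$ are trivially true if $\mathcal L_{\mathcal D}(0)=\infty$, so we take this risk to be finite.

Let $\mathcal H$ be the RKHS of a kernel $\mathcal K$ on a set $\mathcal W$, so that $\alpha(w)=\langle\alpha,\mathcal K(w,\cdot)\rangle$ for $\alpha\in\mathcal H$. Unmarked norms and scalar products are those of $\mathcal H$, and $\mathcal H_R$ is its closed ball of radius $R$ about zero. Like Dubé et al. (2026), we take measurability for granted.

## 3 Related work

### 3.1 Random features

Rahimi & Recht (2009) obtain the rate $1/\sqrt m+1/\sqrt T$ for bounded features by combining concentration of a Monte Carlo average with Rademacher complexity. Dubé et al. (2026) adapt this plan to RKHS weightings, and theirs is the only earlier proof of their theorem that we know. We keep the division into approximation and generalization. For ridge regression with ordinary bounded random features, about $\sqrt m$ features are known to suffice (Rudi & Rosasco, 2017; Lanthaler & Nelsen, 2023).

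### 3.2 Projections and blocks

Projecting onto a random span is standard in the Nyström literature (Della Vecchia et al., 2020; Chatalic et al., 2022), where the error is controlled through covariance operators under sub-Gaussian or boundedness assumptions. We control it with three elementary ideas:

- The variance computation is a variant of Maurey's argument (Pisier, 1981).
- Independent blocks are familiar from median-of-means estimation (Minsker, 2015). Hayakawa et al. (2021, Propositions 4 and 5) use the fact that one good block suffices for a random convex hull.
- Writing an error as a product of two projection residuals is the Aubin–Nitsche device from finite element analysis.

### 3.3 Generalization

Lemma 5.1 is a classical type of bound, and subtracting the loss at zero already appears in Bartlett & Mendelson (2002). Our proof adapts the contraction argument of Meir & Zhang (2003), also used by Maurer (2016), so that it applies directly to the generalization gap.

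## 4 RKHS weightings

### 4.1 Assumptions

Fix a distribution $p$ on $\mathcal W$ and a function $\phi:\mathcal W\times\mathcal X\to\mathbb R$. Write $\xi_x(w):=\phi(w,x)\mathcal K(w,\cdot)\in\mathcal H$.

**Assumption 1 (A1).** The constant $\kappa:=\sup_x\big(\mathbb E_{w\sim p}\|\xi_x(w)\|^2\big)^{1/2}$ is finite.

**Assumption 2 (A2).** For each $y$, the function $\ell(\cdot,y)$ is $\rho$-Lipschitz.

The original A1 contains two more integrability conditions, which we do not need.

### 4.2 Model definition

By the reproducing property, $\Lambda\alpha(x)=\mathbb E_w\langle\alpha,\xi_x(w)\rangle$. This is a linear functional of $\alpha$ with norm at most $\kappa$. Its Riesz representative $\psi(x)$ is the mean of $\xi_x(w)$, in the sense that

$$\Lambda\alpha(x)=\mathbb E_w\langle\alpha,\xi_x(w)\rangle=\langle\alpha,\psi(x)\rangle\qquad\text{for all }\alpha\in\mathcal H. \tag{2}$$

We set $\theta:=\sup_x\|\psi(x)\|\le\kappa$. For features $\mathcal U=(w_1,\dots,w_T)\sim p^T$, independent of $\mathcal S$, define

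$$\mathcal H_{\mathcal U}:=\operatorname{span}\{\mathcal K(w_t,\cdot)\}_{t=1}^T,\qquad \mathcal H_{\mathcal S}:=\operatorname{span}\{\psi(x_i)\}_{i=1}^m.$$

For $\alpha\in\mathcal H_{\mathcal S}$, let $[\![\alpha]\!]$ be the least value of $\sum_i|a_i|$ over the representations $\alpha=\sum_ia_i\psi(x_i)$. Dubé et al. (2026) extend this to all of $\mathcal H$ by adding the $\ell_1$-norm of the component in $\mathcal H_{\mathcal S}^\perp$, taken in a fixed orthonormal basis. In particular, projecting onto $\mathcal H_{\mathcal S}$ does not increase $[\![\cdot]\!]$.

## 5 Theoretical guarantees

### 5.1 Bounding the generalization gap

**Lemma 5.1.** *Assume A1 and A2, and let $R\ge0$ and $s>0$. With probability at least $1-e^{-s}$ over $\mathcal S$, every $\alpha\in\mathcal H_R$ satisfies*

$$\mathcal L_{\mathcal D}(\Lambda\alpha)\le\mathcal L_{\mathcal S}(\Lambda\alpha)+\Delta_{\mathcal S}+\frac{2\rho\theta R}{\sqrt m}\Big(1+\sqrt{s/2}\Big).$$

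See Appendix A.2 for the proof. Here and in the results below, $\Delta_{\mathcal S}$ can be deleted in either of two cases:

- **(a)** The value $\ell(0,y)$ does not depend on $y$, so that $\Delta_{\mathcal S}=0$. This covers every margin loss, including the hinge and logistic losses.
- **(b)** For each $\alpha\in\mathcal H_R$, the values $\ell(\Lambda\alpha(x),y)$ lie in an interval of length $2\rho\theta R$. This is the property on which Equation (126) of Dubé et al. (2026) relies.

### 5.2 Near-optimality of the empirical risk minimizer

The second lemma bounds the cost of projecting onto the sampled features.

**Lemma 5.2.** *Assume A1 and A2. Fix $\mathcal S$, an integer $k\ge1$, and $\alpha=\sum_ja_j\psi(x_j)$ with $\sum_j|a_j|\le B_1$. Let $P$ be the orthogonal projection onto $\mathcal H_{\mathcal U}$. With probability at least $1-e^{-k}$ over $\mathcal U$,*

$$\mathcal L_{\mathcal S}(\Lambda P\alpha)\le\mathcal L_{\mathcal S}(\Lambda\alpha)+\rho B_1\min\Big\{\theta^2,\frac{ek\kappa^2}{T}\Big\}.$$

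We prove it in Appendix A.3. Adding the two bounds gives the main theorem, as detailed in Appendix A.4.

**Theorem 5.1.** *Assume A1 and A2, and let $B_1>0$. For every sample there exists*

$$\alpha_{\mathcal S}\in\mathcal H_{\mathcal S}\cap\operatorname*{argmin}_{\alpha\in\mathcal H:\,[\![\alpha]\!]\le B_1}\mathcal L_{\mathcal S}(\Lambda\alpha).$$

*Fix $R\ge\theta B_1$ and $\delta\in(0,1)$, and put $s:=\log(2/\delta)$. Let $\bar\alpha$ be any minimizer of $\mathcal L_{\mathcal S}(\Lambda\alpha)$ over $\mathcal H_{\mathcal U}\cap\mathcal H_R$. With probability at least $1-\delta$ over $\mathcal S$ and $\mathcal U$,*

$$\mathcal L_{\mathcal D}(\Lambda\bar\alpha)\le\mathcal L_{\mathcal S}(\Lambda\alpha_{\mathcal S})+\Delta_{\mathcal S}+\rho B_1\min\Big\{\theta^2,\frac{6s\kappa^2}{T}\Big\}+\frac{2\rho\theta R}{\sqrt m}\Big(1+\sqrt{s/2}\Big). \tag{3}$$

The published bound corresponds to one choice of radius.

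**Corollary 5.1.1** (Theorem 6.8 of Dubé et al. (2026), corrected). *In Theorem 5.1, take*

$$R=B':=\theta B_1+\frac{\kappa B_1}{\sqrt T}\Big(1+2\sqrt{2\log(1/\delta)}\Big).$$

*Write $c_1:=1+2\sqrt{2s}$ and $c_2:=1+\sqrt{s/2}$. With probability at least $1-\delta$,*

$$\mathcal L_{\mathcal D}(\Lambda\bar\alpha)\le\mathcal L_{\mathcal S}(\Lambda\alpha_{\mathcal S})+\Delta_{\mathcal S}+\rho\theta B_1\left[\frac{\kappa c_1}{\sqrt T}\Big(1+\frac{2c_2}{\sqrt m}\Big)+\frac{2\theta c_2}{\sqrt m}\right]. \tag{4}$$

*Proof.* The minimum in (3) is at most the geometric mean of its entries, which is $\theta\kappa\sqrt{6s/T}\le\theta\kappa c_1/\sqrt T$. In the last term of (3), use $B'\le B_1(\theta+\kappa c_1/\sqrt T)$. $\square$

Their Equation (104) is exactly (4) without $\Delta_{\mathcal S}$. We therefore recover it as printed in cases (a) and (b). Under A1 and A2 alone, it is false.

**Example 5.1.** Let $\mathcal X$ and $\mathcal W$ be single points and $\mathcal K=\phi=1$, so that predictors are constants. Let $y$ be uniform on $\{0,1\}$, let $\ell(u,y)=|u-y|$, and let $m$ be odd. Every predictor has true risk at least $1/2$. Yet with probability $1/2$ most labels are zero, and then

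$$\mathcal L_{\mathcal S}(\Lambda\alpha_{\mathcal S})\le\mathcal L_{\mathcal S}(0)\le\frac12-\frac1{2m}.$$

The last term of (4) is proportional to $B_1$, so it is below $1/(2m)$ for small $B_1$. Without $\Delta_{\mathcal S}$, the inequality then fails with probability at least $1/2$. This contradicts the printed statement for any $\delta<1/2$.

### 5.3 Comparison to other work

Table 1 sets the two proofs side by side.

| | Dubé et al. (2026) | This paper |
|---|---|---|
| Comparator in $\mathcal H_{\mathcal U}$ | Monte Carlo average | Orthogonal projection |
| Bound on its norm | From concentration | Automatic |
| Tail bound over $\mathcal U$ | Resampling estimate and an imported exponential inequality | Markov's inequality |
| Expected generalization gap | Imported symmetrization and contraction lemmas | One inequality, proved here |
| Tail bound over $\mathcal S$ | McDiarmid's inequality | McDiarmid's inequality |
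| Radius | $B'$ | Any $R\ge\theta B_1$ |
| Approximation rate | $1/\sqrt T$ | $1/T$ |

Table 1: Ingredients of the two proofs.

The shorter route also closes two gaps in the original. First, its Equation (126) applies the Lipschitz condition to two losses with different labels, which is where $\Delta_{\mathcal S}$ is lost.

Second, its Theorem A.3 is stated with an unconditional variance hypothesis. In that form it is false, since with one variable it would give a Gaussian tail to every random variable of finite variance. The bounded-differences argument of Rahimi & Recht (2009) cannot simply be substituted, because A1 allows $\|\xi_x(w)\|$ to have polynomial tails. Lemma 5.2 needs only the second moment.

## 6 Future and limitations

**The correction term.** A1 and A2 give no control over $\Delta_{\mathcal S}$, which depends only on the labels. It is the error of a scalar average, so it is $\mathcal O(1/\sqrt m)$ with high probability when $\ell(0,\cdot)$ is bounded.

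**The comparator class.** Lemma 5.2 uses the $\ell_1$ constraint of the original theorem. We do not claim the rate $1/T$ against the whole ball $\mathcal H_R$, or for ordinary random kitchen sinks.

## 7 Conclusion

The empirical risk minimizer searches a span, so it can be compared with the nearest point of that span. This comparison makes the norm constraint automatic and removes the need for the features to concentrate. With $R=\theta B_1$ and the other constants fixed, it also shows that on the order of $\sqrt m$ features bring the approximation error down to $\mathcal O(1/\sqrt m)$.

## A Proofs

### A.1 Concentration inequality

**Theorem A.1** (McDiarmid, 1989). *Let $Z$ be a function of $m$ independent random variables that changes by at most $c$ when any one of them is changed. For $s>0$, we have $Z\le\mathbb EZ+c\sqrt{ms/2}$ with probability at least $1-e^{-s}$.*

### A.2 Proof of Lemma 5.1

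For $z=(x,y)$, let $f_\alpha(z):=\ell(\Lambda\alpha(x),y)-\ell(0,y)$. All suprema below are over $\mathcal H_R$. The quantity to bound is

$$Z:=\sup_\alpha\sum_{i=1}^m\big(\mathbb Ef_\alpha-f_\alpha(z_i)\big)=m\sup_\alpha\big[\mathcal L_{\mathcal D}(\Lambda\alpha)-\mathcal L_{\mathcal S}(\Lambda\alpha)-\Delta_{\mathcal S}\big].$$

Let $z\sim\mathcal D$, and let $\sigma$ be an independent uniform sign. For any bounded $F:\mathcal H_R\to\mathbb R$,

$$\begin{aligned}
\mathbb E\sup_\alpha\big[F(\alpha)+\mathbb Ef_\alpha-f_\alpha(z)\big]
&\le\mathbb E\sup_\alpha\big[\tfrac12F(\alpha)+f_\alpha(z)\big]+\mathbb E\sup_\beta\big[\tfrac12F(\beta)-f_\beta(z)\big]\\
&\le\mathbb E\sup_{\alpha,\beta}\big[\tfrac12F(\alpha)+\tfrac12F(\beta)+\rho\langle\alpha-\beta,\psi(x)\rangle\big]\\
&=\mathbb E\sup_\alpha\big[F(\alpha)+2\rho\sigma\langle\alpha,\psi(x)\rangle\big].
\end{aligned}$$

The first line splits the supremum and uses $\sup\mathbb E\le\mathbb E\sup$. The second uses A2, with the absolute value dropped by symmetry in $\alpha$ and $\beta$. The third averages over the two values of $\sigma$.

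Apply this inequality to the $m$ summands of $Z$ in turn, each time conditioning on the other summands and taking their sum as $F$. With independent signs $\sigma_i$, we get

$$\mathbb EZ\le2\rho R\,\mathbb E\Big\|\sum_i\sigma_i\psi(x_i)\Big\|\le2\rho R\Big(\sum_i\mathbb E\|\psi(x_i)\|^2\Big)^{1/2}\le2\rho\theta R\sqrt m.$$

Since $|f_\alpha|\le\rho\theta R$, Theorem A.1 applies with $c=2\rho\theta R$. Dividing by $m$ proves the lemma. $\square$

In case (b), use $f_\alpha(z):=\ell(\Lambda\alpha(x),y)$ instead. The same $c$ is valid by hypothesis, and $\Delta_{\mathcal S}$ does not appear.

### A.3 Proof of Lemma 5.2

For any tuple $\mathcal V$ of features, define

$$d_i(\mathcal V):=\operatorname{dist}(\psi(x_i),\mathcal H_{\mathcal V}),\qquad D(\mathcal V):=\frac1m\sum_{i,j=1}^m|a_j|\,d_i(\mathcal V)\,d_j(\mathcal V).$$

Then $D\le B_1\theta^2$, and adding features to $\mathcal V$ cannot increase $D$. Since $I-P$ is an orthogonal projection,

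$$|\Lambda\alpha(x_i)-\Lambda P\alpha(x_i)|=|\langle(I-P)\alpha,(I-P)\psi(x_i)\rangle|\le\sum_j|a_j|\,d_j(\mathcal U)\,d_i(\mathcal U).$$

By A2, projecting therefore raises the empirical risk by at most $\rho D(\mathcal U)$.

Take $k$ disjoint blocks of $n:=\lfloor T/k\rfloor$ features from $\mathcal U$, allowing $n=0$. For a block $\mathcal V=(v_1,\dots,v_n)$, the vector $\frac1{n+1}\sum_t\xi_{x_i}(v_t)$ lies in $\mathcal H_{\mathcal V}$. Hence

$$\mathbb E\,d_i(\mathcal V)^2\le\frac1{(n+1)^2}\,\mathbb E\Big\|\psi(x_i)+\sum_{t=1}^n\big(\psi(x_i)-\xi_{x_i}(v_t)\big)\Big\|^2\le\frac{\kappa^2}{n+1}\le\frac{k\kappa^2}T.$$

Here the cross terms vanish by (2) and independence, and each of the $n+1$ summands has second moment at most $\kappa^2$.

Cauchy–Schwarz now gives $\mathbb ED(\mathcal V)\le kB_1\kappa^2/T$. By Markov's inequality, $D(\mathcal V)$ exceeds $ekB_1\kappa^2/T$ with probability at most $1/e$. If $D(\mathcal U)$ exceeds this threshold, then so does $D(\mathcal V)$ for all $k$ independent blocks. This has probability at most $e^{-k}$. $\square$

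### A.4 Proof of Theorem 5.1

The empirical risk is continuous, so it has a minimizer $\alpha_{\mathcal S}$ on the compact set $\{\sum_ia_i\psi(x_i):\sum_i|a_i|\le B_1\}$. Projecting onto $\mathcal H_{\mathcal S}$ preserves the predictions on the sample and does not increase $[\![\cdot]\!]$. Thus $\alpha_{\mathcal S}$ is also a minimizer over all $\alpha\in\mathcal H$ with $[\![\alpha]\!]\le B_1$. The minimizer $\bar\alpha$ exists by compactness as well.

Since $\|P\alpha_{\mathcal S}\|\le\|\alpha_{\mathcal S}\|\le\theta B_1\le R$, the definition of $\bar\alpha$ gives

$$\mathcal L_{\mathcal S}(\Lambda\bar\alpha)\le\mathcal L_{\mathcal S}(\Lambda P\alpha_{\mathcal S}).$$

Apply Lemma 5.1 to $\bar\alpha$. Conditionally on $\mathcal S$, apply Lemma 5.2 to $\alpha_{\mathcal S}$ with $k=\lceil s\rceil$. As $s>1/2$, we have $ek\le2es\le6s$. Each lemma fails with probability at most $\delta/2$, and when both hold, chaining the three inequalities gives (3). $\square$
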